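# Accelerated Primal-Dual Optimization at the Speed of a Support Vector Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized empirical risk minimization with linear predictors when only $s$ of the $n$ instances are support vectors. Shibagaki and Takeuchi (2017) observed that a heuristic based on optimality violations can run almost as fast as an oracle that knows the sparsity pattern of the solution. We show that no choice of sampling probabilities guarantees this, and we give a different algorithm that does whenever $s$ is at least an effective dimension $d_*\le\min\{n,d\}$. For normalized data with condition number $\kappa$, it uses $\tilde O(n+\sqrt{d_*s\kappa/n})$ vector operations per digit of accuracy. Accelerated stochastic methods use $\tilde O(n+\sqrt{n\kappa})$, and with the oracle they use $\tilde O(s+s\sqrt{\kappa/n})$. The bound is global, needs no margin or incoherence condition, and improves further when the primal solution is sparse. The algorithm updates a dual variable only when its optimality violation may have become significant. Temporary sketched damping terms make such lazy updates compatible with acceleration.

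## 1 Introduction

Given nonzero instances $x_1,\dots,x_n\in\mathbb R^d$, consider the empirical risk minimization (ERM) problem

$$\min_w\Big\{P(w):=\frac1n\sum_{i\in[n]}f_i(x_i^\top w)+\lambda g(w)\Big\},\tag{1}$$

where each $f_i$ is convex and $1/\gamma$-smooth, and $g$ is closed and 1-strongly convex. Its dual is

$$\max_\alpha\Big\{D(\alpha):=-\frac1n\sum_{i\in[n]}f_i^*(-\alpha_i)-\lambda g^*\Big(\frac1{\lambda n}\sum_{i\in[n]}\alpha_ix_i\Big)\Big\}.\tag{2}$$

Let $w^*,\alpha^*$ be the solutions. The *support vectors* are $S:=\{i:\alpha_i^*\ne0\}$, and $s:=|S|$. Let $k\in[d]$ be any upper bound on the number of nonzero entries of $w^*$.

Instances outside $S$ do not affect the solution, yet the standard complexity bounds charge for them throughout the run. Shibagaki and Takeuchi (2017) sought to remove this cost by sampling according to the *optimality violations* $|\alpha_i+f_i'(x_i^\top w)|$. Their benchmark, *Oracle (dual)*, runs the stochastic primal-dual coordinate method (SPDC) on $S$ alone. *Oracle (dual-primal)* also discards the zero coordinates of $w^*$. Their evidence was experimental. We ask whether the oracle's complexity can be guaranteed without knowing $S$, at an extra cost nearly linear in the size of the data.

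Write $\|x\|_*$ for the Euclidean norm of the $k$ entries of $x$ that are largest in magnitude. For a positive semidefinite matrix $\Sigma$, let $\operatorname{ed}(\Sigma):=\sum_j\min\{1,\lambda_j(\Sigma)\}$ be its effective dimension. It is monotone in $\Sigma$, and $\operatorname{ed}(c\Sigma)\le c\operatorname{ed}(\Sigma)$ for $c\ge1$. Define

$$\kappa:=\sum_{i\in[n]}\frac{\|x_i\|_2^2}{n\lambda\gamma},\qquad \kappa_*:=\sum_{i\in S}\frac{\|x_i\|_*^2}{n\lambda\gamma},\qquad d_*:=\mathfrak d(\kappa_*),$$

where

$$\mathfrak d(\bar\kappa):=\max\Big\{\operatorname{ed}\Big(\sum_i\frac{\vartheta_ix_ix_i^\top}{n\lambda\gamma}\Big):\ \vartheta\in[0,1]^n,\ \sum_i\frac{\vartheta_i\|x_i\|_*^2}{n\lambda\gamma}\le\bar\kappa\Big\}.$$

For $k=d$, $\kappa_*$ is the condition number of the oracle's problem. The quantity $d_*\le\min\{n,d\}$ is the largest effective dimension of a fractional subsample of the oracle's size.

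Table 1: Vector operations per digit of accuracy, up to logarithmic factors, for $\|x_i\|_2=1$ and $k=d$. Here $K:=1/(n\lambda\gamma)=\kappa/n$.

| Method | Restriction | Complexity |
|---|---|---|
| SDCA (Shalev-Shwartz and Zhang, 2013) | none | $n+nK$ |
| SPDC (Zhang and Xiao, 2015), Katyusha (Allen-Zhu, 2017) | none | $n+n\sqrt K$ |
| Leverage score sampling (Agarwal et al., 2020) | nearly quadratic losses | $n+\sqrt{ndK}$ |
| Oracle (dual) | $S$ is known | $s+s\sqrt K$ |
| This paper | none | $n+\sqrt{d_*sK}$ |

**Our contributions** Our main result (Theorem 8) is an algorithm for (1) that uses $\tilde O(n+\sqrt{d_*\kappa_*})$ vector operations per digit (see §3). The sample size no longer multiplies the accelerated term. For normalized data with $s\ge d_*$, and in particular with $s\ge d$, this matches or beats the bound of Oracle (dual) up to an additive $\tilde O(n)$.

We also extend the result to logistic regression, whose dual solution is dense, with the optimal training loss in the role of $s/n$ (§4.2). Finally, we show that methods which only adapt their sampling probabilities need $\Omega(\sqrt{n\kappa})$ steps on problems that our algorithm solves in $\tilde O(n)$ (§4.3).

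Proofs are deferred to Appendix A.

## 2 Related Works

**Definition 1** (Vector operation). *A vector operation is $O(d)$ scalar operations, an evaluation of $g$ or $g^*$, or a proximal step. A proximal step minimizes $g(w)+\langle c,w\rangle+\mu\,\omega(w-w^0)$, with $\mu\ge0$, over a sublevel set of $\omega(w-w^0)$, where $\omega$ is given in §3.1. Scalar operations include drawing random numbers, evaluating $f_i,f_i',f_i^*$, and one-dimensional convex minimization and root finding.*

We work in exact arithmetic. For $k=d$, a proximal step is the usual proximal mapping of $g$ together with a search for one scalar multiplier. For separable $g$ and any $k$, it splits over coordinates once two scalar multipliers are fixed.

**Definition 2** (Sampling method). *Let $g=\frac12\|\cdot\|_2^2$. A sampling method knows the losses and the norms $\|x_i\|_2$, and otherwise sees the data only through accesses. In an access it chooses an index $i$ and a linear combination $w$ of the active instances, by any adaptive randomized rule, and observes $x_i^\top w$. Instance $i$ becomes active if $f_i'(x_i^\top w)\ne0$. Initially no instance is active. The output is a linear combination of active instances.*

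Started at zero, SDCA, SPDC and their violation-based variants are sampling methods. Evaluating one violation is one access.

### 2.1 Adaptive sampling and sparsity

Csiba et al. (2015), Perekrestenko et al. (2017) and Stich et al. (2017) analyze adaptive probabilities. Their gains depend on the trajectory. Local smoothness (Vainsencher et al., 2015) and safe screening (Shibagaki et al., 2016) help once the iterates are near the solution. The greedy primal-dual methods of Lei et al. (2017, 2019) exploit sparsity but are not accelerated. Momentum can itself activate coordinates outside the optimal support (Fountoulakis and Martínez-Rubio, 2026).

### 2.2 Sketching and lazy updates

The bound $n+\sqrt{n\kappa}$ is optimal for black-box finite sums in high dimension (Woodworth and Srebro, 2016). Agarwal et al. (2020) obtain $n+\sqrt{d\kappa}$ for least squares and for losses with curvature bounded above and below. This excludes the smoothed hinge loss.

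Our intermediate problem is a composite version of a matrix game. Carmon et al. (2019) solve such games without composite terms to accuracy $\zeta$ in time $\tilde O(nd+\sqrt{nd(n+d)}/\zeta)$. Carmon et al. (2024) use sketches to obtain $\tilde O(nd+n(d/\zeta)^{2/3}+d/\zeta^2)$. In both bounds $n$ multiplies a power of $1/\zeta$.

Lazy updates located by heavy-hitter sketches come from interior point methods (van den Brand et al., 2020; Liu et al., 2025). These need no condition number but solve linear systems. For general ERM the latter takes time $\tilde O(nd+d^6\sqrt n)$.

We also borrow the following tools:

- restarts with thresholding (Juditsky et al., 2023);
- acceleration by optimism and averaging (Cutkosky, 2019);
- control variates with randomly refreshed anchors (Kovalev et al., 2020);
- the hyperbolic entropy (Ghai et al., 2020) and the entropic barrier (Bubeck and Eldan, 2015);
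- multi-rate sketches for the Huber function (Clarkson and Woodruff, 2015).

The new ingredient is the damping scheme and its analysis.

## 3 A damped method with lazy dual updates

### 3.1 A normalized problem

Let $\|\cdot\|$ be the norm dual to $\|\cdot\|_*$. It satisfies

$$\max\{\|v\|_2,\|v\|_1/\sqrt k\}\le\|v\|\le\|v\|_2+\|v\|_1/\sqrt k.$$

Put $\omega(v):=\frac12\|v\|_2^2$ if $k=d$. Otherwise put $\omega(v):=\|v\|_2^2+e^2k^{-1}\ln(3d)\|v\|_{1+1/\ln(3d)}^2$. By the strong convexity of squared $\ell_p$ norms, $\omega$ is 1-strongly convex for $\|\cdot\|$. Also $\omega\le\chi\|\cdot\|^2$ with $\chi:=1+e^2\ln(3d)$. Thus $\omega^*$ is 1-smooth and at least $\|\cdot\|_*^2/(4\chi)$, so independent centered vectors satisfy

$$\mathbb E\Big\|\sum_l\xi_l\Big\|_*^2\le2\chi\sum_l\mathbb E\|\xi_l\|_*^2.\tag{3}$$

Each halving of the error in (1) will be reduced to a saddle-point problem

$$L(v,u):=\psi(v)+\sum_{i\in[n]}\big(u_ia_i^\top v-h_i(u_i)\big)\tag{4}$$

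with the following properties:

- $\|a_i\|_*\le1$, and $h_i$ is closed and $\mu_i$-strongly convex.
- $\psi$ is closed and convex with domain in $\{\omega\le1/2\}$, hence in the unit ball. Proximal steps for $\psi$ are available.
- There is a saddle point $(v^*,u^*)$ with $\|u^*\|_1\le1$.

If the domain of $h_i$ is a point, its term is affine and we absorb it into $\psi$. We measure error by

$$\mathcal E(v,u):=L(v,u^*)-L(v^*,u^*)+\sum_i\mathcal B_{h_i}(u_i^*,u_i),$$

where $\mathcal B_h(u',u):=\inf_{\xi\in\partial h(u)}\{h(u')-h(u)-\xi(u'-u)\}$.

Fix an accuracy $\zeta\in(0,1)$ and a number $r\in[1,n]$ such that

$$\operatorname{ed}\Big(\zeta^{-2}\sum_i\vartheta_ia_ia_i^\top\Big)\le r\quad\text{whenever }0\le\vartheta_i\le\zeta/\mu_i\text{ and }\sum_i\vartheta_i\le1.\tag{5}$$

Let $\Lambda:=C_0\ln(2nd/\zeta)$ for a large absolute constant $C_0$. The letter $C$ denotes absolute constants independent of $C_0$. Thus $C/\Lambda$ is as small as we wish and $\chi\le\Lambda$. Each of the finitely many polynomials in $n,d,1/\zeta,\Lambda$ that occur below is at most $e^\Lambda$.

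### 3.2 Smoothing

The first smoothing makes the total curvature small. Let $\phi(u):=\int_0^u\operatorname{asinh}(nt)\,dt$. For $\eta\in[\zeta/\Lambda^2,1]$ define

$$\ell_i(p):=\max_u\{pu-h_i(u)-\eta\phi(u)\},\qquad F(v):=\psi(v)+\sum_i\ell_i(a_i^\top v).$$

Let $v^\circ$ minimize $F$, and write $\bar F:=F-F(v^\circ)$. Put $M_i(p):=(\ell_i'(p)^2+n^{-2})^{1/2}$ and $M(v):=\sum_iM_i(a_i^\top v)$.

**Lemma 3.**

(a) *$\ln M_i$ is $1/\eta$-Lipschitz.*

(b) *If $\bar F(v)\le\eta G$, then $M(v)\le2G+\Lambda$. If $\bar F(v)\le\eta$, then $\mathcal E(v,u)\le2\Lambda\eta$ for $u_i=\ell_i'(a_i^\top v)$.*

(c) *For $\eta=1$, a minimizer of $\psi$ has $\bar F\le\Lambda^2$. If $\bar F(v)\le\eta$, then for the parameter $\eta'=\eta/(1+1/\Lambda)$ the suboptimality of $v$ is at most $\eta'\Lambda^2$.*

The second smoothing gives each instance a slowly varying length scale. For $0<\nu\le\eta/n$ define

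$$\tilde\ell_i(p):=\nu\ln\int e^{(pu-h_i(u)-\eta\phi(u))/\nu}du,\qquad\sigma_i(p):=\sqrt{\nu/\tilde\ell_i''(p)},$$

and let $\operatorname{gap}_i(p,u):=\tilde\ell_i(p)+\tilde\ell_i^*(u)-pu\ge0$.

**Lemma 4.** *Let $\delta,\delta'\in(0,1/4]$.*

(a) *$\sigma_i$ is 1-Lipschitz, $\tilde\ell_i''\le C\min\{M_i/\eta,1/\mu_i\}$, and $|\tilde\ell_i-\ell_i-\nu\ln(\nu/\sigma_i)|\le C\nu$.*

(b) *With $O(\delta^{-2})$ scalar operations one can compute a **record** at $p$, meaning a pair $(\hat u,\hat\sigma)$ with $|\hat u-\tilde\ell_i'(p)|\le\delta\nu/\sigma_i(p)$ and $\sigma_i(p)/2\le\hat\sigma\le\sigma_i(p)$.*

(c) *Suppose the optimality violation satisfies*

$$|u-\tilde\ell_i'(p)|\le\delta'\nu/\sigma_i(p).\tag{6}$$

*Then $\operatorname{gap}_i(p,u)\le\delta'^2\nu$, and for every $p'$,*

$$\operatorname{gap}_i(p',u)-\operatorname{gap}_i(p,u)\ge\frac{\nu|p'-p|}{4\sigma_i(p)}-\nu.$$

### 3.3 The algorithm

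The algorithm maintains (6) for all instances while leaving most dual variables untouched. Stale dual variables feed energy into the momentum, which can cause oscillations and hence further updates. To prevent this, we attach Huber *springs* to past iterates and cut them at random times. Cutting a spring removes its stored energy. That energy pays for the stale variables, for the stochastic noise, and for finding the instances to update. Long-lived springs are compressed to $\tilde O(r)$ terms.

The parameters are

$$\delta=\Lambda^{-10},\quad\delta'=\Lambda^{-8},\quad\theta=\eta\Lambda^{-8},\quad T=\lceil\Lambda^3/\theta\rceil,\quad m=\lceil\Lambda^{30}r\rceil,$$

$$N=\Lambda^4(n+m+T\sqrt m),\qquad\nu=\eta/N,\qquad\rho=\Lambda^{-15}\nu,$$

$$J=\lfloor\log_2(1/(\Lambda^2\theta))\rfloor,\quad j_0=\min\{J,\lceil\log_2\sqrt m\rceil\},\quad q_{j,t}=1/\min\{2^j,t\}.$$

Note that $J+1\le\Lambda$. Let $H(y):=y^2/2$ for $|y|\le1$ and $H(y):=|y|-1/2$ otherwise. A *family* $\mathcal C$ is a list of pairs $(\pi,c)\in\mathbb R_+\times\mathbb R^d$. We write

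$$\Phi_{\mathcal C}(y):=\sum\pi H(c^\top y),\qquad\|y\|_{\mathcal C}:=\sum\pi|c^\top y|,\qquad\operatorname{tr}\mathcal C:=\sum\pi\|c\|_*^2.$$

**Lemma 5.** *From $n'\le n$ vectors $c_i$ one can build, in $\tilde O(n')$ expected vector operations, a random family $\mathcal S$, called their sketch, such that:*

(a) *$\mathcal S$ has at most $\Lambda m$ terms, its total weight is at most $4n$, and $\operatorname{tr}\mathcal S\le4\Lambda^2\sum_i\|c_i\|_*^2$.*

(b) *For each fixed $y$, $\mathbb E\|y\|_{\mathcal S}\le2\Lambda\sum_i|c_i^\top y|$.*

(c) *If $\sum_i\|c_i\|_2^2\le e^\Lambda$ and $\operatorname{ed}(\sum_ic_ic_i^\top/N)\le m/\Lambda^2$, then with probability at least $1-e^{-2\Lambda}$,*

$$\sum_i\min\{1,(c_i^\top y)^2\}\le8\Phi_{\mathcal S}(y)+m+N\|y\|_2^2\quad\text{for all }\|y\|_2\le2.\tag{7}$$

Each level $j\in\{0,\dots,J\}$ stores an anchor $\bar v_j$, a set $B_j\subseteq[n]$, and a record at $a_i^\top\bar v_j$ for every $i\in B_j$. Always $B_J=[n]$. The remaining state is as follows.

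- The dual variable $u_i$ is the value $\hat u$ in the lowest record of $i$.
- The scale $\sigma_{ij}$ is the value $\hat\sigma$ in the lowest record of $i$ among levels $l\ge j$. We put $c_{ij}:=a_i/(\delta\sigma_{ij})$.
- $\mathcal X_j:=\{(1,c_{ij})\}_{i\in[n]}$, and $\mathcal S_j$ is a sketch of $\{c_{ij}\}_{i\in B_j}$, drawn afresh when $B_j$ is created.
- $\mathcal C_j$ is the union of $\mathcal S_j,\dots,\mathcal S_J$, together with $\mathcal X_j$ if $j\le j_0$.
- The springs are $\Psi_j(v):=\rho\,\Phi_{\mathcal C_j}(v-\bar v_j)$, and $\Psi:=\sum_j\Psi_j$.

To estimate $\nabla\Psi(v)$, let $j':=\min\{j,j_0\}$ and write

$$\nabla\Psi(v)=\sum_{j>j_0}\nabla\Psi_j(\bar v_{j_0})+\rho\sum_j\sum_{(\pi,c)\in\mathcal C_j}\pi\big[H'(c^\top(v-\bar v_j))-H'(c^\top(\bar v_{j'}-\bar v_j))\big]c.\tag{8}$$

The first sum is stored and is recomputed whenever level $j_0$ is refreshed. The second is estimated without bias from $2^{j_0}$ independent terms, drawn with probabilities proportional to $\pi\|c\|_*^2$.

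---

**Algorithm 1:** One phase of the damped method

**Initialize:** Given $v_0$, set all anchors to $v_0$, $B_J=[n]$ and all other $B_j=\emptyset$. Compute the records and the sketch. Set $\hat G_0=\sum_iu_ia_i$.

**For** $t=1,\dots,T$ **do**

1. Compute
$$z_t=\operatorname*{argmin}_z\Big\{\Big\langle\hat G_{t-1}+\sum_{l=1}^{t-1}\hat G_l,\ z\Big\rangle+t\psi(z)+\frac\eta\theta\omega(z)\Big\},\qquad v_t=\frac{v_{t-1}+\theta z_t}{1+\theta}.$$
2. Estimate $\nabla\Psi(v_t)$ by (8).
3. Draw an independent level $j_t\in\{0,\dots,J\}$ with $\Pr(j_t\ge j)=q_{j,t}$.
4. If $j_t=J$, set $B_J=[n]$. Otherwise set $B_{j_t}=\{i:|c_{i,j_t+1}^\top(v_t-\bar v_{j_t+1})|\ge1\}$.
5. Refresh levels $j\le j_t$. That is, set their anchors to $v_t$, empty $B_j$ for $j<j_t$, and compute new records and a new sketch for $B_{j_t}$.
6. Let $\hat G_t$ be the updated $\sum_iu_ia_i$ plus the estimate from step 2.

**Return** $T^{-1}\sum_tv_t$.

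---

Step 4 is implemented without scanning the data (Appendix A.4).

**Lemma 6.** *Suppose $\bar F(v_0)\le\eta\Lambda^2$. With probability at least $1/2$, Algorithm 1 finishes within $\tilde O(n+\sqrt r/\eta)$ vector operations and returns $v$ with $\bar F(v)\le\eta$.*

**Theorem 7.** *For problem (4), a pair with $\mathcal E(v,u)\le\zeta$ can be found with probability $1-\beta$ in $\tilde O((n+\sqrt r/\zeta)\log(2/\beta))$ vector operations.*

So far $\tilde O$ hides powers of $\Lambda$. Restarting Theorem 7 from thresholded iterates gives the main result.

**Theorem 8.** *There is an algorithm that takes a point $w_0$, a bound $\Delta_0\ge P(w_0)-P(w^*)$ and an accuracy $\varepsilon\le\Delta_0/2$, and returns $(w,\alpha)$ with $P(w)-D(\alpha)\le\varepsilon$. With probability at least $1-\beta$ it does so within*

$$\tilde O\Big(\big(n+\sqrt{d_*\kappa_*}\big)\log\frac{\Delta_0}\varepsilon\Big)$$

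*vector operations. It does not need to know $S$, $k$, $\kappa_*$ or $d_*$. Here $\tilde O$ hides powers of $\log(2nd(1+\kappa)/\beta)$ and $\log\log(4\Delta_0/\varepsilon)$.*

**Comparison with the oracle**

**Remark 9.** *For normalized data, the accelerated term in Theorem 8 is at most $\sqrt{d_*/s}$ times that of Oracle (dual), and at most $\sqrt{d_*s}/n$ times that of SPDC. Moreover, the least-squares bound of Agarwal et al. (2020), applied to the support vectors alone with strong convexity $\lambda$, is $\tilde O(s+\sqrt{d\kappa_*})$ for $k=d$. Theorem 8 attains this accelerated term for every smooth convex loss, with $S$ unknown.*

## 4 Examples

### 4.1 Smoothed hinge loss and elastic net penalty

Take normalized data with $s=d$, $n=d^{5/4}$ and $K=d^{1/2}$. Theorem 8 gives $\tilde O(n)$ vector operations per digit, whereas SPDC gives $\tilde O(nd^{1/4})$. Even replacing $n$ by $d$ or by $s$ in $\sqrt{n\kappa}$ would give only $\tilde O(nd^{1/8})$.

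If in addition all entries are $O(1/\sqrt d)$, then $\kappa_*=O(\kappa\cdot sk/(nd))$, so the gains from the two kinds of sparsity multiply. When all entries have this order of magnitude, the accelerated term of Oracle (dual-primal) is $k\sqrt{s\kappa_*}$ in time. Ours is $d\sqrt{d_*\kappa_*}$, which is no larger once $sk^2\ge d^2d_*$.

### 4.2 Logistic loss

**Corollary 10.** *Let $f_i(p)=\ln(1+e^{-y_ip})$ with $y_i\in\{\pm1\}$ and $\gamma=4$, and let $\bar f:=\frac1n\sum_if_i(x_i^\top w^*)$. Theorem 8 holds with $\kappa_*$ replaced throughout by $\min\{1,\bar f\}\max_i\|x_i\|_*^2/\lambda$.*

It is known that the logistic objective has smoothness proportional to its value near the optimum (see Fox et al., 2025). Corollary 10 gives a global accelerated rate with this constant.

### 4.3 A problem on which sampling cannot help

**Proposition 11.** *Let $3\le d\le n/2$. There is a random problem with normalized data, $s<d$ and $K=4d^2$ with the following property. Every sampling method that makes fewer than $n(d-2)/32$ accesses has $P(w)-P(w^*)>P(0)/(4d)$ with probability at least $2/3$.*

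This lower bound is $\Omega(\sqrt{n\kappa})$, the cost of uniform sampling. On the same problem, Oracle (dual) needs $\tilde O(d^2)$ operations and Theorem 8 needs $\tilde O(n+d^2)$. Our algorithm falls outside Definition 2 because it also computes with inactive instances and their sums.

## 5 Limitations

The logarithmic factors are large, and we make no claim of practical speed. A vector operation costs $d$ even on sparse data. For $s<d_*$ a factor $\sqrt{d_*/s}$ separates us from the oracle, and we do not prove that it is necessary.

# A Proofs

## A.1 Proof of Lemma 3

The maximizer $u=\ell_i'(p)$ is nondecreasing in $p$ and satisfies $p-\eta\phi'(u)\in\partial h_i(u)$. Direct calculation gives

$$nM_i=\cosh\phi'(u),\qquad u\phi'(u)-\phi(u)=M_i-1/n,\qquad|\phi'(u)|\le\ln(2nM_i).$$

(a) Monotonicity of $\partial h_i$ shows that $\phi'(\ell_i'(p))$ is $1/\eta$-Lipschitz. The function $\ln\cosh$ is 1-Lipschitz.

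(b) Using the subgradient above,

$$pu-h_i(u)\ge pu_i^*-h_i(u_i^*)+\mathcal B_{h_i}(u_i^*,u)+\eta\phi'(u)(u-u_i^*).$$

Subtract $\eta\phi(u)$ and sum over $i$. Since $\|u^*\|_1\le1$ and $F(v^\circ)\le F(v^*)\le L(v^*,u^*)$, we obtain

$$\bar F(v)\ge\mathcal E(v,u)+\eta\big(M(v)-1-\ln(2nM(v))\big).$$

Both claims follow from $\mathcal E\ge0$, $M\ge1$ and $\ln M\le M/2$.

(c) For $\eta=1$, parts (a) and (b) give $M\le e^2\Lambda$ on the unit ball. Thus $F-\psi$ is $e^2\Lambda$-Lipschitz there, which proves the first claim.

For the second, use primes for the parameter $\eta'$. Monotonicity gives $(u_i'-u_i)(\eta\phi'(u_i)-\eta'\phi'(u_i'))\ge0$. Hence either $|u_i'|\le|u_i|$ or $\eta'|\phi'(u_i')|\le\eta|\phi'(u_i)|$. By (b), $|\phi'(u_i)|\le\Lambda$, so in both cases $|\phi'(u_i')|\le|\phi'(u_i)|+1$. It follows that $M'(v)\le eM(v)$ and $\sum_i\phi(u_i')\le C\Lambda^2$. Changing the parameter therefore raises the objective at $v$ by at most $(\eta-\eta')C\Lambda^2=C\Lambda\eta'$. It does not lower the minimum. ∎

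## A.2 Proof of Lemma 4

Let $u_0=\ell_i'(p)$. Write the integrand defining $\tilde\ell_i$ as $e^{\ell_i(p)/\nu}e^{-V(u)}$, where $V$ is convex with minimum $V(u_0)=0$. The density proportional to $e^{-V}$ has mean $\tilde\ell_i'$, variance $\nu\tilde\ell_i''=(\nu/\sigma_i)^2$, and third central moment $\nu^2\tilde\ell_i'''$.

(a) A centered real log-concave variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan, 2015). This is exactly $|\sigma_i'|\le1$.

Let $I=\{V\le1\}$. Convexity gives

$$e^{-1}\mathbf 1_I(u)\le e^{-V(u)}\le e^{1-|u-u_0|/|I|}.$$

So both $\int e^{-V}$ and the standard deviation $\nu/\sigma_i$ are within constant factors of $|I|$. This proves the estimate of $\tilde\ell_i-\ell_i$.

Since $\phi''(u)\ge1/(M_i+|u-u_0|)$, every $u\in I$ satisfies

$$2\nu\ge(u-u_0)^2\Big(\mu_i+\frac\eta{M_i+|u-u_0|}\Big).$$

As $\nu/\eta\le1/n\le M_i$, we get $|I|^2\le C\nu\min\{1/\mu_i,M_i/\eta\}$. This bounds $\tilde\ell_i''$.

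(b) Find $u_0$ and $I$, and rescale so that $u_0=0$ and $|I|=1$. The functions $u^le^{-V(u)}$, $l=0,1,2$, have total variation $O(1)$ and exponential tails. Riemann sums of mesh $\delta/C$ over $|u|\le C\ln(1/\delta)$ give the mean and variance to the required accuracy.

(c) Put $y=|p'-p|/\sigma_i(p)$. Integrating $\tilde\ell_i''(p')\ge\nu/(\sigma_i(p)+|p'-p|)^2$ twice and using (6),

$$\operatorname{gap}_i(p',u)-\operatorname{gap}_i(p,u)\ge\nu\big((1-\delta')y-\ln(1+y)\big).$$

The right side is at least $\nu(y/4-1)$. Its minimum over $y$ is $\nu(\delta'+\ln(1-\delta'))\ge-\nu\delta'^2$. Since $\inf_{p'}\operatorname{gap}_i(p',u)=0$, the bound on $\operatorname{gap}_i(p,u)$ follows. ∎

## A.3 Proof of Lemma 5

If $n'\le m$, keep all vectors with weight one. Otherwise, for each $m'\in\{m,2m,4m,\dots\}$ with $m'<2n'$, include $m$ independent copies of $b=\sum_i\xi_ic_i$, each with weight $m'/m$. The $\xi_i$ are independent, standard Gaussian with probability $1/m'$, and zero otherwise. The expected number of nonzero coefficients is at most $2n'$, and they can be generated by geometric skips.

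By (3), the expected trace is at most $2\Lambda^2\sum_i\|c_i\|_*^2$. Redraw until the trace bound in (a) holds. This conditioning at most doubles probabilities and nonnegative expectations. Parts (a) and (b) follow, because $\sum m'\le4n'$ and $\mathbb E|b^\top y|\le\sum_i|c_i^\top y|/m'$.

For (c), fix $m'$. We first show that, except with probability $2e^{-3\Lambda}$,

$$\frac1m\sum_{l=1}^m\cos(b_l^\top y)\le\mathbb E\cos(b^\top y)+0.04\quad\text{whenever }\|y\|_2^2\le\min\{4,m'/N\}.\tag{9}$$

Let $\Pi$ project onto the eigenvectors of $\sum_ic_ic_i^\top$ with eigenvalue at least $N$. Then $\operatorname{rank}\Pi\le m/\Lambda^2$ and $\mathbb E\|(I-\Pi)b\|_2^2\le Nm/(\Lambda^2m')$.

Fix $\Pi y$, and take the supremum of the deviation in (9) over $\|(I-\Pi)y\|_2^2\le m'/N$. By symmetrization and contraction, its expectation is at most

$$2\sqrt{m'/N}\,\sqrt{\mathbb E\|(I-\Pi)b\|_2^2/m}\le2/\Lambda.$$

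By the bounded differences inequality, it exceeds $0.03$ with probability at most $e^{-m/C}$. Take a union bound over an $e^{-5\Lambda}$-net for $\Pi y$, which has at most $e^{Cm/\Lambda}$ points. By Markov's inequality, $m^{-1}\sum_l\|b_l\|_2\le e^{4\Lambda}$ except with probability $e^{-3\Lambda}$. Passing from the net to all $y$ then costs less than $0.01$. This proves (9).

Now let $V$ be the left side of (7). We may assume $V\ge m+N\|y\|_2^2$. Choose $m'\in[V,2V)$, so that (9) applies to $y$. We have

$$\mathbb E\cos(b^\top y)=\prod_i\Big(1-\frac{1-e^{-(c_i^\top y)^2/2}}{m'}\Big)\le e^{-0.39V/m'}<0.83.$$

Since $H\ge1-\cos$, we get $\Phi_{\mathcal S}(y)\ge0.13m'\ge V/8$. A union bound over $m'$ completes the proof. ∎

## A.4 Proof of Lemma 6

We first analyze the run in which step 4 is exact. Let $\Psi^t$ be the springs used in step 2 of iteration $t$. Let $u^t$ be the dual vector after step 5, and $p_i^t:=a_i^\top v_t$. Define

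$$U_t:=\{i:u_i^t\ne u_i^{t-1}\},\qquad I_t:=\sum_{i\in U_t}\operatorname{gap}_i(p_i^{t-1},u_i^t),\qquad R_t:=\sum_{j\le j_t}\Psi_j^t(v_t),$$

$$E_t:=\Psi^t(v_{t-1})-\Psi^t(v_t)-\langle\nabla\Psi^t(v_t),v_{t-1}-v_t\rangle.$$

The quantities $I_t,R_t,E_t$ are nonnegative, and $R_t$ is the energy removed by cutting springs. Let $\mathbb E_t$ condition on everything before step 2 of iteration $t$. Then

$$\mathbb E_tR_t=\sum_jq_{j,t}\Psi_j^t(v_t).\tag{10}$$

Let $\tau$ be the first $t\ge0$ at which $\bar F(v_t)>\eta\Lambda^3$ or the new sketch violates (7). Put $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined before iteration $t$. Sums over $t$ run from $1$ to $\tau$ unless indicated otherwise.

**Step 1: Invariants.** Suppose $j<J$ and $i\notin B_j$. Then $\sigma_{ij}=\sigma_{i,j+1}$ and $|a_i^\top(\bar v_j-\bar v_{j+1})|<\delta\sigma_{ij}$. Indeed, this holds when level $j$ is refreshed, and no higher level changes without refreshing level $j$.

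Hence $a_i^\top\bar v_j$ is within $J\delta\sigma_{ij}$ of the point where the relevant record was computed. By Lemma 4(a), $\sigma_{ij}$ is within a factor 3 of $\sigma_i(a_i^\top\bar v_j)$, and $\tilde\ell_i'$ changes by at most $CJ\delta\nu/\sigma_{ij}$ between the two points. Since $\bar v_0=v_t$ after iteration $t$, every pair $(p_i^t,u_i^t)$ satisfies (6).

We have $\|v_t-v_{t-1}\|\le2\theta\le\eta$. Lemma 3 therefore gives $M(v_t)\le C\Lambda^3$ for all $t\le\tau$, and also $M(v^\circ)\le\Lambda$. Together with Lemma 4(a), this has three consequences up to time $\tau$.

First, $\sum_i\|c_{ij}\|_*^2\le C\Lambda^{23}/(\nu\eta)$. By Lemma 5(a),

$$\rho\sum_j\operatorname{tr}\mathcal C_j\le\mathcal T:=C\Lambda^{12}/\eta.$$

In particular, every sum of current springs is $\mathcal T$-smooth.

Second, the weights $\vartheta_i=\zeta^2\tilde\ell_i''(p_i^t)/(C\Lambda^7\eta)$ are admissible in (5). So each new set has $\operatorname{ed}(\sum_{i\in B_j}c_{ij}c_{ij}^\top/N)\le C\Lambda^{27}r\le m/\Lambda^2$. Lemma 5(c) applies, and a sketch causes the stop with probability at most $e^{-\Lambda}$.

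Third, let $\tilde F:=\psi+\sum_i\tilde\ell_i(a_i^\top\cdot)$. The scales at $v_t$ and $v^\circ$ are at least $e^{-\Lambda}$ and differ by at most 2. Hence

$$|\tilde F(v_t)-\tilde F(v^\circ)-\bar F(v_t)|\le Cn\nu\Lambda\le C\eta\Lambda^{-3}.\tag{11}$$

**Step 2: The removed energy bounds the number of updates.** In iteration $t$, before the refresh, let

$$V_j:=\sum_i\min\{1,(c_{ij}^\top(v_t-\bar v_j))^2\}.$$

Put $W_t:=V_{j_t+1}$ if $j_t<J$, and $W_t:=n$ otherwise. At most $W_t$ records are created. A dual variable changes only when one of its records is created or deleted, so $\sum_t|U_t|\le n+2\sum_tW_t$.

For $j\le j_0$ we have $V_j\le2\Psi_j^t(v_t)/\rho$. For $j>j_0$, every $c_{ij}$ is among the vectors sketched at some level $l\ge j$, so (7) gives

$$V_j\le8\Psi_j^t(v_t)/\rho+\Lambda\big(m+N\|v_t-\bar v_j\|^2\big).$$

We have $\Pr(j_t=j-1)\le2q_{j,t}$ and $\sum_tq_{j,t}\le T2^{-j}+\Lambda$. The path of the iterates has diameter at most 2 and length at most $2\theta T$, so

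$$\mathbb E\sum_tq_{j,t}\|v_t-\bar v_j\|^2=\mathbb E\sum_t\mathbf 1[j_t\ge j]\,\|v_t-\bar v_j\|^2\le4\theta T.$$

Use (10), $T2^{-J}\le C\Lambda^5$, and $2^j\ge\sqrt m$ for $j>j_0$. We obtain

$$\mathbb E\sum_tW_t\le\frac C\rho\,\mathbb E\sum_tR_t+C\Lambda^5N,\qquad\delta'^2\nu\,\mathbb E\sum_t|U_t|\le\frac C\Lambda\,\mathbb E\sum_tR_t+\eta.\tag{12}$$

**Step 3: Work done along the path.** Let $G_t:=\sum_iu_i^ta_i+\nabla\Psi^t(v_t)$ and $G_0:=\hat G_0$. By the definition of the gap,

$$u(p-p')=\tilde\ell_i(p)-\tilde\ell_i(p')+\operatorname{gap}_i(p',u)-\operatorname{gap}_i(p,u).\tag{13}$$

Apply this to $(u_i^t,p_i^t,p_i^{t-1})$ and sum over $t$. The gaps telescope while $u_i$ is unchanged. By Lemma 4(c), each change contributes at least $\operatorname{gap}_i(p_i^{t-1},u_i^t)-\delta'^2\nu$.

For the springs, $\Psi^1(v_0)=0$ and $\Psi^{t+1}(v_t)=\Psi^t(v_t)-R_t\ge0$. Therefore

$$\sum_t\big[\langle G_t,v_t-v_{t-1}\rangle+\psi(v_t)-\psi(v_{t-1})\big]\ge\tilde F(v_\tau)-\tilde F(v_0)-n\nu+\sum_t\big(I_t+E_t+R_t-\delta'^2\nu|U_t|\big).\tag{14}$$

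**Step 4: The springs do not block progress.** Let $\Gamma_t:=\sum_i|a_i^\top(v^\circ-v_t)|/\sigma_i(p_i^t)$. By (13) and Lemma 4(c),

$$\sum_iu_i^ta_i^\top(v_t-v^\circ)+\psi(v_t)-\psi(v^\circ)\ge\tilde F(v_t)-\tilde F(v^\circ)+\nu\Gamma_t/4-n\nu.\tag{15}$$

We show that the surplus $\nu\Gamma_t/4$ covers the resistance of the springs. For the state used in step 2 of iteration $t$, put

$$Y_j^t:=\|v^\circ-\bar v_j\|_{\mathcal X_j}+\|v^\circ-\bar v_j\|_{\mathcal S_j}.$$

By convexity and $0\le H(y)\le|y|$, the part $\mathcal X_j$ contributes at most $\rho\|v^\circ-\bar v_j\|_{\mathcal X_j}$ to $\langle\nabla\Psi^t(v_t),v^\circ-v_t\rangle$. Since $|H'|\le1$ and $|y|\le H(y)+1/2$, each of the at most $\Lambda$ occurrences of $\mathcal S_j$ contributes at most

$$\rho\|v^\circ-v_t\|_{\mathcal S_j}\le\rho\|v^\circ-\bar v_j\|_{\mathcal S_j}+\Psi_j^t(v_t)+2\rho n.$$

Thus

$$\langle\nabla\Psi^t(v_t),v^\circ-v_t\rangle\le\Lambda\sum_j\big(\rho Y_j^t+\Psi_j^t(v_t)+2\rho n\big).\tag{16}$$

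The value $Y_j$ changes only when level $j$ is refreshed. At time $t\ge1$ this happens with probability $q_{j,t}$, independently of $v_t$ and $\{t\le\tau\}$. By Step 1 and Lemma 5(b), the new value has conditional expectation at most $C\Lambda\Gamma_t/\delta$. Its lifetime depends only on later level draws and has expectation at most

$$\sum_{t'=t}^T\ \prod_{t<l\le t'}(1-q_{j,l})\le\min\{2^j,\ t(1+\ln T)\}\le\Lambda/q_{j,t}.$$

The initial value is used only once, because $q_{j,1}=1$. Hence

$$\Lambda\rho\sum_j\mathbb E\sum_tY_j^t\le\frac{C\Lambda^4\rho}\delta\,\mathbb E\sum_{t=0}^\tau\Gamma_t\le\frac\nu4\,\mathbb E\sum_{t=0}^\tau\Gamma_t.$$

The term $t=0$ is harmless, since Cauchy–Schwarz gives $\nu\Gamma_0\le C\sqrt{n\nu M(v_0)/\eta}\le C$. Also $\theta\Lambda\sum_j\Psi_j^t(v_t)\le\theta\Lambda2^J\mathbb E_tR_t\le\mathbb E_tR_t/\Lambda$. Combining these bounds with (11), (15) and (16),

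$$\theta\,\mathbb E\sum_t\big[\langle G_t,v_t-v^\circ\rangle+\psi(v_t)-\psi(v^\circ)\big]\ge\mathbb E\sum_t\Big(\theta\bar F(v_t)-\frac{R_t}\Lambda\Big)-C\eta.\tag{17}$$

**Step 5: Variation of the gradients.** We bound the three sources of $\hat G_t-\hat G_{t-1}$.

*Dual updates.* The number $\bar h_i:=CM_i(p_i^{t-1})/\eta\ge\nu/\eta^2$ bounds $\tilde\ell_i''$ within distance $\eta$ of $p_i^{t-1}$. By (6),

$$e_i:=|u_i^t-\tilde\ell_i'(p_i^{t-1})|\le2\theta\bar h_i+\delta'\sqrt{\nu\bar h_i}\le\eta\bar h_i.$$

A step of length $e_i/\bar h_i$ from $p_i^{t-1}$ then shows $\operatorname{gap}_i(p_i^{t-1},u_i^t)\ge e_i^2/(2\bar h_i)$. Since $|u_i^t-u_i^{t-1}|\le e_i+\delta'\sqrt{\nu\bar h_i}$, Cauchy–Schwarz gives

$$\Big\|\sum_i(u_i^t-u_i^{t-1})a_i\Big\|_*^2\le\frac{C\Lambda^3}\eta\big(I_t+\delta'^2\nu|U_t|\big).$$

*Springs.* Convexity and smoothness give $\|\nabla\Psi^t(v_t)-\nabla\Psi^t(v_{t-1})\|_*^2\le2\mathcal TE_t$. The sum of the cut springs is nonnegative and smooth, and the new springs have zero gradient at $v_t$. So $\|\nabla\Psi^{t+1}(v_t)-\nabla\Psi^t(v_t)\|_*^2\le2\mathcal TR_t$.

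*Noise.* The square of a bracket in (8) is at most $3H(c^\top(v_t-\bar v_{j'}))$. Also $\mathcal C_j\subseteq\mathcal C_{j_0}$ for $j>j_0$. One importance-weighted draw therefore has second moment at most $3\Lambda\mathcal T\sum_{j\le j_0}\Psi_j^t(v_t)$. By (3) and (10),

$$\mathbb E_t\|\hat G_t-G_t\|_*^2\le C\Lambda^2\mathcal T\,\mathbb E_tR_t.$$

Adding the three bounds,

$$\frac{\theta^2}\eta\,\mathbb E\sum_t\|\hat G_t-\hat G_{t-1}\|_*^2\le\frac C{\Lambda^2}\,\mathbb E\sum_t\big(I_t+E_t+R_t+\delta'^2\nu|U_t|\big).\tag{18}$$

**Step 6: Convergence.** Let $Q_t(z):=\langle\sum_{l=1}^t\hat G_l,z\rangle+t\psi(z)+(\eta/\theta)\omega(z)$. The point $z_t$ minimizes $Q_t-\langle\hat G_t-\hat G_{t-1},\cdot\rangle$. Strong convexity gives

$$\min Q_t\ge\min Q_{t-1}+\langle\hat G_t,z_t\rangle+\psi(z_t)-\frac\theta{2\eta}\|\hat G_t-\hat G_{t-1}\|_*^2.$$

Summing, and using $\min Q_\tau\le Q_\tau(v^\circ)$,

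$$\theta\sum_t\big[\langle\hat G_t,z_t-v^\circ\rangle+\psi(z_t)-\psi(v^\circ)\big]\le\frac\eta2+\frac{\theta^2}{2\eta}\sum_t\|\hat G_t-\hat G_{t-1}\|_*^2.$$

In expectation we may replace $\hat G_t$ by $G_t$ on the left. The definition of $v_t$ and convexity of $\psi$ give

$$\theta z_t=\theta v_t+v_t-v_{t-1},\qquad\theta\psi(z_t)\ge\theta\psi(v_t)+\psi(v_t)-\psi(v_{t-1}).$$

So the expected left side is at least the sum of the expected left sides of (14) and (17). Inserting (11), (12) and (18), we conclude that

$$\mathbb E\Big[\bar F(v_\tau)+\theta\sum_t\bar F(v_t)+\frac12\sum_t(I_t+E_t+R_t)\Big]\le\bar F(v_0)+C\eta\le2\eta\Lambda^2.\tag{19}$$

All terms on the left are nonnegative. By Markov's inequality and Step 1, with probability at least $1-C/\Lambda$ we have $\tau=T$ and $\theta\sum_t\bar F(v_t)\le\eta\Lambda^3$. Since $\theta T\ge\Lambda^3$, the returned average then has $\bar F\le\eta$.

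**Step 7: Implementation.** For each level $j$, keep a balanced binary tree on $[n]$. Each node stores $\sum_i\|c_{ij}\|_*^2$ over its leaves, which supports sampling from $\mathcal X_j$. It also stores $\lceil3\Lambda\rceil$ signed sums $\sum_i\pm c_{ij}$, with independent uniform signs fixed at the start. Creating or deleting a record updates these trees and $\sum_iu_ia_i$ in $\tilde O(1)$ vector operations. Prefix sums support sampling from the sketches.

To find $\{i:|c_{ij}^\top y|\ge1\}$, search from the root. Enter a node if one of its signed sums has inner product at least 1 with $y$ in absolute value. At a leaf this test is exact.

For fixed $y$, a node containing a sought index passes each test with probability at least $1/2$, as one sees by flipping the sign of that index. A node with $\sum_i(c_{ij}^\top y)^2\le1/(6\Lambda)$ passes each test with probability at most $2e^{-3\Lambda}$, by Hoeffding's inequality. At each depth, at most $6\Lambda V_j$ nodes exceed this threshold.

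The queries of the exact run are independent of the signs. A union bound over its iterations and all nodes therefore applies. With probability at least $1-C/\Lambda$, the implemented run coincides with the exact run, and each search costs $\tilde O(1+W_t)$.

The remaining costs are $\tilde O(n)$ for initialization, $\tilde O(W_t)$ in expectation for new records and sketches, and $\tilde O(\sqrt m)$ per iteration for sampling. If $j_0<J$, each refresh of level $j_0$ costs a further $\tilde O(m)$, and the expected number of these is at most $T/\sqrt m+\Lambda$.

By (12) and (19), $\mathbb E\sum_tW_t=\tilde O(N)$. The expected cost up to $\tau$ is therefore $\tilde O(N)=\tilde O(n+\sqrt r/\eta)$. Markov's inequality finishes the proof. ∎

## A.5 Proof of Theorem 7

Start with $\eta=1$ at a minimizer of $\psi$. For each $\eta$, run Algorithm 1 independently $O(\log(\Lambda/\beta))$ times, and abandon any run that exceeds the budget of Lemma 6. Keep the output with the least $F$, which takes $O(n)$ vector operations to evaluate. Then divide $\eta$ by $1+1/\Lambda$. Lemma 3(c) supplies the hypothesis of Lemma 6 for every phase.

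Stop after the first phase with $\eta\le\zeta/(2\Lambda)$. There are $O(\Lambda^2)$ phases, and Lemma 3(b) gives $\mathcal E\le\zeta$. ∎

## A.6 Proof of Theorem 8

Define

$$\mathcal L(w,\alpha):=\lambda g(w)-\frac1n\sum_i\big(\alpha_ix_i^\top w+f_i^*(-\alpha_i)\big),$$

$$\mathcal E_P(w,\alpha):=\mathcal L(w,\alpha^*)-P(w^*)+\frac1n\sum_i\mathcal B_{f_i^*}(-\alpha_i^*,-\alpha_i).$$

Strong convexity gives $2\mathcal E_P\ge\lambda\|w-w^*\|_2^2+\frac\gamma n\|\alpha-\alpha^*\|_2^2$. For $\alpha(w)_i:=-f_i'(x_i^\top w)$, choosing the subgradients $x_i^\top w$ shows $\mathcal E_P(w,\alpha(w))\le P(w)-P(w^*)$. This provides a starting pair.

Assume for now that $k$, a number $\bar\kappa\ge\max\{1,\kappa_*\}$, and $\mathfrak d(\bar\kappa)$ are known. Given a pair $(\hat w,\hat\alpha)$ with $\mathcal E_P\le\Delta/2$, we find one with $\mathcal E_P\le\Delta/4$.

**Thresholding.** Let $w^0$ keep the $k$ largest entries of $\hat w$. Then $\|w^0-w^*\|_2\le2\|\hat w-w^*\|_2$. The difference is $2k$-sparse, so $\|w^0-w^*\|\le\sqrt2\|w^0-w^*\|_2\le3\sqrt{\Delta/\lambda}$.

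Let $A:=n\sqrt{\lambda\bar\kappa\Delta}$ and $t_i:=\|x_i\|_*\,n\Delta/(\gamma A)$. Obtain $\alpha^0$ from $\hat\alpha$ by zeroing the entries with $|\hat\alpha_i|\le t_i$. Then

$$|\alpha_i^0-\alpha_i^*|\le|\hat\alpha_i-\alpha_i^*|+t_i\quad(i\in S),\qquad|\alpha_i^0|\le\hat\alpha_i^2/t_i\quad(i\notin S).$$

Multiply by $\|x_i\|_*$ and sum. We have $\|\hat\alpha-\alpha^*\|_2^2\le n\Delta/\gamma$ and $\sum_{i\in S}\|x_i\|_*^2\le n\lambda\gamma\bar\kappa$, so each of the three resulting sums is at most $A$. Hence

$$\sum_i\|x_i\|_*\,|\alpha_i^0-\alpha_i^*|\le3A.\tag{20}$$

**Rescaling.** Put

$$\varrho=3\sqrt{2\chi\Delta/\lambda},\qquad w=w^0+\varrho v,\qquad\alpha_i=\alpha_i^0-\frac{3Au_i}{\|x_i\|_*},\qquad a_i=\frac{x_i}{\|x_i\|_*}.$$

Let $Z:=3A\varrho/n=9\Delta\sqrt{2\chi\bar\kappa}$. Then $\mathcal L/Z$, restricted to $\omega(v)\le1/2$, has the form (4), with

$$\psi(v)=\frac1Z\Big(\lambda g(w)-\frac1n\sum_i\alpha_i^0x_i^\top w\Big),\qquad h_i(u_i)=\frac{f_i^*(-\alpha_i)-3Au_ia_i^\top w^0}{nZ}.$$

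The image of $(w^*,\alpha^*)$ satisfies $\omega(v^*)\le1/2$, so it is a saddle point. By (20), $\|u^*\|_1\le1$. Moreover $\mathcal E_P=Z\mathcal E$ and $\mu_i=9\gamma A^2/(nZ\|x_i\|_*^2)$.

Take $\zeta=\Delta/(4Z)=1/(36\sqrt{2\chi\bar\kappa})$, which does not depend on $\Delta$. Then

$$\frac\zeta{\mu_i}=\frac{\|x_i\|_*^2}{36n\lambda\gamma\bar\kappa},\qquad\frac{a_ia_i^\top}{\zeta\mu_i}=72\chi\frac{x_ix_i^\top}{n\lambda\gamma}.$$

The left side of (5) is thus at most $72\chi\,\mathfrak d(36\bar\kappa)\le C\chi\,\mathfrak d(\bar\kappa)$, and at most $n$. Theorem 7 halves the error bound in $\tilde O(n+\sqrt{r\bar\kappa})$ operations.

If $\kappa_*\ge1$, then $d_*\ge1$, as the weights $\vartheta=\mathbf 1_S$ show. Taking $\bar\kappa=\Theta(\kappa_*)$ gives the cost $\tilde O(n+\sqrt{d_*\kappa_*})$. If $\kappa_*<1$, taking $\bar\kappa=O(1)$ gives $\tilde O(n)$.

**Duality gap.** The loss part of $P$ is $\kappa\lambda$-smooth, so $P(w)-P(w^*)\le(1+\kappa)\mathcal E_P$. Let $G:=P(w)-D(\alpha(w))$, and let $w'$ minimize $\mathcal L(\cdot,\alpha(w))$. Then $G\ge\frac\lambda2\|w'-w\|_2^2$. Hence, for $t\in[0,1]$,

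$$P(w+t(w'-w))\le P(w)-tG+\kappa t^2G.$$

Taking $t=1/(2+2\kappa)$ gives $G\le4(1+\kappa)^2\mathcal E_P$. So $O(\log((1+\kappa)\Delta_0/\varepsilon))$ halvings suffice. We divide the failure probability among them.

**Unknown parameters.** Interleave runs over all guesses of $k\le d$, $r\le n$ and $1\le\bar\kappa\le2+8n\kappa$ that are powers of two or endpoints of these ranges. Drop a run if one of its operations is undefined. Return the first output whose computed duality gap is at most $\varepsilon$. Doubling $k$ at most doubles $\kappa_*$ and does not increase the function $\mathfrak d$. So one of these polylogarithmically many runs has the stated cost. ∎

## A.7 Proof of Corollary 10

Dual sparsity was needed only to obtain (20). Let $R=\max_i\|x_i\|_*$ and $\bar s=n\lambda\bar\kappa/R^2$, so that $A=R\sqrt{\bar sn\Delta}$. Since $|f_i'|\le\min\{1,f_i\}$, we have $\|\alpha^*\|_1\le\bar s$.

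If $n\Delta\ge\bar s$, then $\alpha^0=0$ satisfies (20). Otherwise take $\alpha^0=\hat\alpha$. The divergence $\mathcal B_{f_i^*}$ is the binary relative entropy, which is at least $(\hat\alpha_i-\alpha_i^*)^2/(2\max\{|\hat\alpha_i|,|\alpha_i^*|\})$. With $y=\|\hat\alpha-\alpha^*\|_1$, Cauchy–Schwarz gives $y^2\le(\bar s+y)n\Delta$. Hence $y\le2\bar s$ and $y^2\le3\bar sn\Delta$, which implies (20).

The simplification of the cost also carries over. If the new $\kappa_*$ is at most $4n$, the cost is $\tilde O(n)$ because $r\le n$. Otherwise the instance of largest norm alone shows that $d_*\ge1$. ∎

## A.8 Proof of Proposition 11

Let $\gamma=1$, $n\lambda=1/(4d^2)$, and let $e_j$ be the standard basis vectors. The instances are as follows.

- Link 1 is $e_1$, with loss $\frac12(1-p)_+^2$.
- For $2\le j\le d-1$, link $j$ is $(e_{j-1}-e_j)/\sqrt2$, with loss $\frac12p_+^2$.
- All other instances equal $e_d$, with loss $\frac12p_+^2$.

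Permute the instances uniformly at random. Since $w_d^*=0$, only links can be support vectors.

The point $e_1+\dots+e_{d-1}$ shows that $nP(w^*)\le1/(8d)$. If $w_{d-1}=0$, then $1\le(1-w_1)_++\sum_{j=2}^{d-1}(w_{j-1}-w_j)_+$, and Cauchy–Schwarz gives $nP(w)>1/(4d)$. As $nP(0)=1/2$, the method must activate link $d-1$ to reach the stated accuracy.

While exactly links $1,\dots,j$ are active, all queries lie in the span of $e_1,\dots,e_j$. Every inactive instance except link $j+1$ then returns zero. So the links are activated in order. When link $j$ is activated, the position of link $j+1$ is uniform among at least $n/2$ indices.

Each of the $d-2$ stages between activations is therefore completed in fewer than $n/8$ accesses with probability at most $1/4$. Completing all stages in fewer than $n(d-2)/32$ accesses requires this to happen in more than three quarters of them. By Markov's inequality, the probability is at most $1/3$. ∎
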